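\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\title{A Logarithmic Lower Bound for Building a Neural Network with one Hidden Layer Node by Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zaresky-Williams proposed to train a shallow network without iteration: hidden weights are chosen in advance, and each output weight is computed once by a linear formula. This paper shows that in dimension $n\ge2$ no algorithm of this kind attains the optimal linear rate $N^{-s/n}$ for functions of smoothness $0<s<n$, whatever activations it uses. In $L^1$ the best possible rate is exactly $(\log N/N)^{s/n}$. The same is true in the uniform norm when the output weights are integrals against ridge functions. For arbitrary linear weights we prove a uniform lower bound with a smaller power of the logarithm. The loss disappears if the network may be rebuilt for each sample size: exactly $p$ fixed hidden nodes can interpolate on a grid of $p$ points with uniform error $O(p^{-s/n})$.
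\end{abstract}

\section{Introduction}

By Cybenko's theorem \cite{Cy}, sums of sigmoidal nodes are dense in $C([0,1]^n)$. Zaresky-Williams \cite{ZW} asked how to find the weights without gradient descent. The answer in \cite{ZW} gives each sample $x$ a hidden node with an arbitrary weight $\delta$ and the output weight $\theta=\sigma^{-1}(f(x))/g(\delta\cdot x)$. This rule has three features:
\begin{itemize}
\item the hidden nodes do not depend on $f$;
\item the output weights are linear in the target, once $\sigma$ has been inverted;
\item adding a node leaves all earlier weights unchanged.
\end{itemize}
The network in \cite{ZW} has a separate output for each sample, so it makes no prediction between samples. We sum the nodes into one output and ask how accurate any algorithm with these three features can be.

The first two features cost nothing. No linear method of rank $N$ beats the order $N^{-s/n}$ on functions of smoothness $s$ \cite{Pi}, and Mhaskar \cite{Mh} attained this order on Sobolev classes with fixed hidden nodes and linear output weights. See \cite{LMX} for recent results of this type. In those constructions the weights are recomputed for each $N$.

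We show that the third feature does have a cost. The closest earlier results concern Lebesgue functions. Olevskii \cite{Ol} and Bochkarev \cite{Bo} proved logarithmic growth for uniformly bounded orthonormal systems, and Kwapie\'n and Szarek \cite{KS} obtained such estimates for biorthogonal systems under size conditions. Hidden nodes need not satisfy these hypotheses. They can be repeated, nearly dependent, or concentrated on thin slabs, and their weights can be point samples. For this general setting I know of no earlier lower bound beyond $N^{-s/n}$.

The next section states and proves the main theorem and then examines its hypotheses. It also gives an example showing that one node per sample, with zero training loss, is compatible with the optimal rate.

\section{Main Theorem and Discussion}

Let $\Omega=[0,1]^n$ with $n\ge2$, let $0<s<n$, and let $q\in\{1,\infty\}$. Let $F$ be the space of real $\mathbb Z^n$-periodic functions, continuous if $q=\infty$, for which
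$$\|f\|_F=\|f\|_q+\sup_{t\ne0}|t|^{-s}\|\Delta_t^{\lceil s\rceil}f\|_q<\infty .$$
Here $\Delta_tf=f(\cdot+t)-f$ and the norms are taken over $\Omega$. For $q=\infty$ and $s\le1$ these are the H\"older or Lipschitz functions.

A \emph{ridge function} has the form $r(x)=g(\delta\cdot x)$, with $\delta\in\mathbb R^n\setminus\{0\}$ and $g$ a Borel function. An \emph{incremental algorithm} consists of ridge functions $r_j\in L^q(\Omega)$ and bounded linear functionals $\theta_j$ on $F$. Each node may have its own activation and bias. The network with $N$ nodes and its error are
$$S_Nf=\sum_{j=1}^N\theta_j(f)\,r_j,\qquad e_N=\sup_{\|f\|_F\le1}\|f-S_Nf\|_q .$$
An optimal linear method needs about $e^{-n/s}$ nodes to reach error $e$. The factor by which the algorithm exceeds this number is measured by
$$D_N=\max_{1\le k\le N}k\,e_k^{\,n/s}.$$
Logarithms are to base $2$.

\subsection{Incremental Approximation Theorem}

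\textbf{Theorem 1.} \emph{Let $0<\gamma<1/3$. There are positive constants $c,C,N_0$, depending only on $n,s,\gamma$, such that the following hold for $N\ge N_0$.}
\begin{itemize}
\item[(a)] \emph{If $q=1$, every incremental algorithm has $D_N\ge c\log N$.}
\item[(b)] \emph{If $q=\infty$ and $\theta_j(f)=\int_\Omega f\tilde r_j$ for integrable ridge functions $\tilde r_j$, then $D_N\ge c\log N$.}
\item[(c)] \emph{If $q=\infty$, every incremental algorithm has $D_N\ge c(\log N)^\gamma$.}
\item[(d)] \emph{There is an algorithm with cosine activation, and weights of the form in (b), that has $D_N\le C\log N$ for both values of $q$.}
\end{itemize}

\subsubsection{Proof}

We first show that a kernel whose diagonal rises in many small steps of rank one must at some time have a large row. We then use the ridge structure to produce small steps.

\paragraph{Three lemmas on kernels.}
The first lemma is a truncated form of the fact that a matrix near the identity has high rank \cite{Al}.

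\medskip\noindent
\textbf{Lemma 1.} \emph{Let $B(z,z')=\sum_{j=1}^r u_j(z)v_j(z')$ be a real measurable kernel on a probability space, with $B(z,z)\ge1$. For independent $z,z'$,}
$$\mathbb E\min\{B(z,z')^2,1\}\ge\frac1{10r}.$$

\noindent\emph{Proof.} After dividing by $B(z',z')$ we may assume that the diagonal is $1$. Draw $m=5r$ independent points and put $S=\sum_{a\ne b}\min\{B(z_a,z_b)^2,1\}$.

Suppose that $S\le m/2$. Delete one point from each pair with $|B(z_a,z_b)|\ge1$, $a\neq b$. This leaves a matrix $G$ of size $m'\ge m/2$, with trace $m'$ and with $\sum G_{ab}^2\le2m'$. Hence
$$\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\sum G_{ab}^2}\ge\frac{m'}2>r,$$
which is impossible. So $S>m/2$ always, and taking expectations proves the lemma. \hfill$\square$

\medskip
A \emph{chain} on a probability space $(Z,\mu)$ is a sequence of bounded measurable real kernels $K_0,\dots,K_N$ with
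$$K_k(x,y)-K_{k-1}(x,y)=u_k(x)v_k(y).$$
Write $d_k(x)=K_k(x,x)$ and $\|K\|=\sup_x\int|K(x,y)|\,d\mu(y)$.

\medskip\noindent
\textbf{Lemma 2.} \emph{Let a chain satisfy $\|K_k\|\le A$ for all $k$. Let $w_k:Z\to[0,\tau]$ be measurable, and suppose that}
\begin{equation}\label{rise}
d_k(x)-d_{i-1}(x)\ge\sum_{j=i}^kw_j(x)\quad\text{whenever }1\le i\le k\text{ and }w_k(x)>0 .
\end{equation}
\emph{Put $W=\sum_k\int w_k\,d\mu$ and assume $H=\log(W/\tau)\ge2$. Then for each $\kappa>2$,}
$$AN\ge c_\kappa\,W\,\frac{H^\kappa}{(\log N)^{\kappa-1}} .$$

\noindent\emph{Proof.} Since $W\le N\tau$, we have $N\ge4$. By adding zero steps we may assume $N=2^L$. Let $I$ range over the proper dyadic subintervals of $\{1,\dots,N\}$, and let $\hat I$ be the parent of $I$. Put $w=\sum_kw_k$, $w_I=\sum_{k\in I}w_k$, and
$$Z_I=\{x:\ w_I(x)>0,\ \lfloor\log w_I(x)\rfloor<\lfloor\log w_{\hat I}(x)\rfloor\},\qquad W_I=\int_{Z_I}w_I\,d\mu .$$

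\emph{Step 1: the total of the $W_I$ is large.} If $w_k(x)>0$, telescoping gives
$$\sum_{I\ni k}\big(\lfloor\log w_{\hat I}(x)\rfloor-\lfloor\log w_I(x)\rfloor\big)\ge\log\frac{w(x)}\tau-1 .$$
A term vanishes unless $x\in Z_I$, and it is at most $C(w_{\hat I}/w_I)^\varepsilon$, where $\varepsilon=1-2/\kappa$. Multiply by $w_k(x)$, sum over $k$ and integrate. Jensen's inequality gives $\int w\log(w/\tau)\,d\mu\ge WH$. Also $\sum_I\int w_{\hat I}\,d\mu=2LW$. So by H\"older's inequality,
$$W(H-1)\le C\sum_I\int_{Z_I}w_I^{1-\varepsilon}w_{\hat I}^{\varepsilon}\,d\mu\le C\Big(\sum_IW_I\Big)^{1-\varepsilon}(2LW)^\varepsilon .$$
Therefore
\begin{equation}\label{total}
\Big(\sum_IW_I\Big)^2\ge cW^2H^\kappa L^{2-\kappa}.
\end{equation}

\emph{Step 2: one interval.} Suppose $W_I>0$. Choose a random triple $z=(x,i,k)$ as follows. Draw $x$ with density $w_I1_{Z_I}/W_I$. Divide $[0,w_I(x))$ into consecutive half-open pieces of lengths $w_j(x)$, $j\in I$. Draw $t$ uniformly from the first half, and let $i$ and $k$ index the pieces containing $t$ and $t+w_I(x)/2$. Given $x$, each of $i,k$ equals $j$ with probability at most $2w_j(x)/w_I(x)$.

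For a second triple $z'$ with first coordinate $y$, put
$$B(z,z')=\frac{2\,(K_k(x,y)-K_{i-1}(x,y))}{w_I(y)}=\sum_{j\in I}1_{i\le j\le k}\,u_j(x)\cdot\frac{2v_j(y)}{w_I(y)} .$$
By \eqref{rise}, $B(z,z)\ge1$, so Lemma 1 applies with $r=|I|$. Let $\Phi_\lambda(t)=\min\{t^2/\lambda,\lambda\}$. With $\lambda=w_I(y)$,
$$\lambda\min\{B^2,1\}\le8\Phi_\lambda(K_k(x,y))+8\Phi_\lambda(K_{i-1}(x,y)).$$
It follows that
\begin{equation}\label{one}
\frac{W_I^2}{|I|}\le160\sum_{j\in I}\ \sum_{l\in\{j-1,j\}}\int_Zw_j(x)\int_{Z_I}\Phi_{w_I(y)}(K_l(x,y))\,d\mu(y)\,d\mu(x).
\end{equation}

\emph{Step 3: all intervals.} Fix $j$ and $y$. The intervals $I\ni j$ are nested, and those with $y\in Z_I$ have distinct values of $\lfloor\log w_I(y)\rfloor$. Thus for every real $t$,
$$\sum_{I\ni j,\ y\in Z_I}\Phi_{w_I(y)}(t)\le\sum_{a\in\mathbb Z}\min\{t^22^{-a},2^{a+1}\}\le6|t| .$$
Summing \eqref{one} gives $\sum_IW_I^2/|I|\le CAW$. Since $\sum_I|I|=NL$, Cauchy--Schwarz gives $(\sum_IW_I)^2\le CAWNL$. Comparison with \eqref{total} finishes the proof. \hfill$\square$

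\medskip
The \emph{record gains} of a chain are $\rho_k=(d_k-\max_{i<k}d_i)_+$. They satisfy
$$\rho_k(x)\le|u_k(x)v_k(x)|,\qquad \sum_k\rho_k\ge d_N-d_0 .$$
Any weights $0\le w_k\le\rho_k$ satisfy \eqref{rise}, because $d_k$ equals the running maximum wherever $\rho_k>0$.

\medskip\noindent
\textbf{Lemma 3.} \emph{Fix $0<\alpha<1$, $\kappa>2$ and $C_0$. Let a chain satisfy $\|K_k\|\le C_0(N/(k+1))^\alpha$ for $0\le k\le N$. Suppose that $M\ge N/(C_0\log N)$, that $H\ge\sqrt{\log N}$, and that}
$$\sum_k\int\rho_k\,1_{\{\rho_k\le2^{-H}M\}}\,d\mu\ge M/8 .$$
\emph{Then $N/M\ge cH^\kappa/(\log N)^{\kappa-1}$ for large $N$. The constant and the threshold depend only on $\alpha,\kappa,C_0$.}

\medskip\noindent\emph{Proof.} The bound on the kernels alone gives
\begin{equation}\label{var}
\int\rho_k\,d\mu\le\sup|u_k|\int|v_k|\,d\mu=\|K_k-K_{k-1}\|\le2C_0(N/k)^\alpha .
\end{equation}
Put $\tau=2^{-H}M$, $w_k=\rho_k1_{\{\rho_k\le\tau\}}$ and $\beta=(1-\alpha)/2$. Let $W^{(i)}$ be the sum of $\int w_k\,d\mu$ over $2^{-i-1}N<k\le2^{-i}N$. Some $i\ge0$ has $W^{(i)}\ge cM2^{-i\beta}$, while \eqref{var} gives $W^{(i)}\le CN2^{-2i\beta}$.

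Hence $2^{i\beta}\le C\log N$ and $W^{(i)}\ge cM/\log N$, so $\log(W^{(i)}/\tau)\ge H/2$ for large $N$. This part of the chain has at most $2^{-i}N$ steps, and its kernels have norm at most $C2^{i\alpha}$. Lemma 2 gives
$$CN2^{-2i\beta}\ge cM2^{-i\beta}H^\kappa/(\log N)^{\kappa-1},$$
which implies the claim. \hfill$\square$

\paragraph{Test functions.}
Put $\alpha=s/n$ and $D=\max\{D_N,1\}$. It suffices to bound $D$ from below, and we may assume $D\le\log N$. Define $h$ by
$$h^{-n}=\eta N/D .$$
The small constant $\eta\in(0,1)$ is fixed below, and constants occurring before that choice do not depend on it. We take $N$ large, so $\log(1/h)\ge c\log N$. Since $e_0\le1$,
\begin{equation}\label{Ak}
h^{-s}e_k\le A_k:=\Big(\frac{2\eta N}{k+1}\Big)^\alpha\quad(0\le k\le N),\qquad\sum_{k=0}^NA_k\le CN .
\end{equation}

Let $X=[1/4,3/4]^n$, with normalized Lebesgue measure. Fix a smooth even $\varphi\ge0$ of integral $1$, supported in the unit ball, and put $\varphi_h(x)=h^{-n}\varphi(x/h)$. We regard smooth functions supported inside $\Omega$ as elements of $F$ by periodic extension. Put $\varphi^y=\varphi_h(\cdot-y)$ and $v_k(y)=\theta_k(\varphi^y)$.

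The map $y\mapsto\varphi^y$ is continuous into $F$. So for a finite signed measure $\nu$ on $[1/8,7/8]^n$ we have $\theta_k(\varphi_h*\nu)=\int v_k\,d\nu$. Estimating differences by derivatives when $|t|\le h$, and by the function itself otherwise, gives
\begin{equation}\label{bump}
\|\varphi_h*\nu\|_F\le Ch^{-s}\max_{|\beta|\le\lceil s\rceil}\|(\partial^\beta\varphi)_h*\nu\|_q .
\end{equation}

\paragraph{Proof of (a) and (b).}
On $X$ consider the chain
$$K_k(x,y)=\big(\varphi_h*(S_k\varphi^y-\varphi^y)\big)(x),\qquad u_k=\varphi_h*r_k .$$
Put $M=\|\varphi\|_2^2h^{-n}$, so that $d_0=-M$. For either value of $q$, \eqref{Ak} and \eqref{bump} give $|d_N|\le CA_NM$. Fix $\eta$ so that $|d_N|\le M/2$. Then $\sum_k\rho_k\ge M/2$ everywhere.

In case (a), \eqref{bump} gives $\|\varphi^y\|_F\le Ch^{-s}$, so $\int_X|K_k(x,y)|\,dx\le CA_k$ for each $y$. We therefore use the transposed chain, which has the same diagonal. In case (b), testing with $\varphi_h*(a1_X)$ for $|a|\le1$ gives $\|K_k\|\le CA_k$ directly.

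We claim that in both cases
\begin{equation}\label{step}
|u_k(x)v_k(x)|\le ChMA_{k-1}.
\end{equation}
In case (a), move the ball $B(x,h)$ along a direction in which $r_k$ is constant. Such a direction exists because $n\ge2$. This gives $c/h$ disjoint balls in $\Omega$ with the same integral of $|r_k|$, so $|u_k(x)|\le Ch^{1-n}\|r_k\|_1$. Moreover
$$|v_k(x)|\,\|r_k\|_1=\|(S_k-S_{k-1})\varphi^x\|_1\le CA_{k-1}.$$
In case (b), $v_k=\varphi_h*\tilde r_k$ is constant on a segment of length $1/8$ starting at $x$. Let $\nu$ be the uniform probability measure on this segment. Then $v_k(x)=\theta_k(\varphi_h*\nu)$, and $\|\varphi_h*\nu\|_F\le Ch^{-s}h^{1-n}$ by \eqref{bump}. Hence $|v_k(x)|\,\|r_k\|_\infty\le Ch^{1-n}A_{k-1}$. This proves \eqref{step}.

A record gain above $h^{1/2}M$ can therefore occur only for $k\le CNh^{1/(2\alpha)}$. By \eqref{var}, the integrals of all these gains total at most $CNh^{(1-\alpha)/(2\alpha)}=o(M)$. Lemma 3, with $\kappa=3$ and $H=\frac12\log(1/h)$, gives $N/M\ge c\log N$. Since $N/M\le CD$, (a) and (b) follow.

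\paragraph{Proof of (c).}
Now \eqref{step} may fail, for instance when $\theta_k$ is a point evaluation. We will sort the nodes into $P$ classes by direction, so that a large step affects only one class.

We may assume $D\le(\log N)^{1/3}$. In this part put $M=h^{-n}$. Write $r_k=g_k(\delta_k\cdot x)$, and set $g_k=0$ outside the interval $\delta_k\cdot\Omega$. This extends $r_k$ to $\mathbb R^n$ with the same $L^\infty$ norm. For $y\in X$ and $t\in\mathbb R^n$ put
$$b_k(y)=\|r_k\|_\infty|v_k(y)|,\qquad E_k(t,y)=\sum_{j\le k}v_j(y)r_j(t)-\varphi_h(t-y).$$
Test with $\varphi_h*(a1_X)$, where $a$ runs over a countable $L^1$-dense set of functions bounded by $1$. By \eqref{Ak} and \eqref{bump}, $\int_Xb_k\le CA_{k-1}$, and so
\begin{equation}\label{bk}
\sum_{k=1}^N\int_Xb_k\le CN,\qquad\int_X|E_k(t,y)|\,dy\le CA_k\quad\text{for a.e. }t\in\Omega .
\end{equation}
For a.e.\ $t\notin\Omega$ we have $|E_k(t,y)|\le\sum_{j\le N}b_j(y)$.

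\emph{Directional filters.} Fix a real Schwartz function $\psi$ with $\psi(0)=2$ whose Fourier transform has compact support in $\{|\xi_2|<|\xi_1|\}$. Take $\varphi$ supported in a ball about $0$ so small that $\psi\ge1$ on the ball of three times the radius. For integers $1\le m\le P\le h^{-1/2}$ define
$$\widehat{\psi_m}(\xi)=\widehat\psi\big(h\xi_1,\ h(P\xi_2-2m\xi_1),\ h\xi_3,\dots,h\xi_n\big).$$
Then $\psi_m(x)=(M/P)\psi(T_m^{-1}x)$, for a linear map with $\|T_m^{-1}\|\le3/h$ and $\|T_m\|\le3h^{1/2}$. Consequently, for large $N$,
\begin{equation}\label{psi}
\begin{gathered}
\int|\psi_m|\le C,\qquad\sup|\psi_m|\le CM/P,\\
(\psi_m*\varphi_h)(0)\ge M/P,\qquad\int_{|x|\ge1/4}|\psi_m|\le N^{-2}.
\end{gathered}
\end{equation}

The cones $|P\xi_2-2m\xi_1|<|\xi_1|$ are disjoint. So $\widehat{\psi_m}$ vanishes on the line $\mathbb R\delta_k$ for every $m$ except possibly one, which we call $m(k)$. If there is no exception, choose $m(k)$ arbitrarily. For $m\ne m(k)$, the integrals of $\psi_m$ over hyperplanes orthogonal to $\delta_k$ vanish, and hence $\psi_m*r_k=0$.

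\emph{The chain.} On $Z=X\times\{1,\dots,P\}$, with the uniform probability measure, define
$$K_k\big((x,m),(y,m')\big)=P\,1_{m=m'}\int_{\mathbb R^n}\psi_m(x-t)E_k(t,y)\,dt .$$
The $k$th increment is the product of $P(\psi_m*r_k)(x)$ and $v_k(y)1_{m'=m(k)}$. So this is a chain, and
\begin{equation}\label{gain}
\rho_k(y,m)\le CP\,b_k(y)\,1_{m=m(k)} .
\end{equation}
Split the $t$-integral into $\Omega$ and its complement. From \eqref{bk} and \eqref{psi},
$$\|K_k\|\le CA_k+C/N,\qquad d_0\le-M,\qquad\int_Z|d_N|\le CMA_N+CP/N .$$
Fix $\eta$, independently of $P$, so that the last quantity is at most $M/8$ for large $N$. Then $\sum_k\rho_k\ge M/2$ outside a set of measure at most $1/4$.

\emph{Choice of $P$.} Call the pair $(k,y)$ \emph{large} if $b_k(y)>C_1N/P$. Consider the points $(y,m)$ for which some large pair $(k,y)$ has $m(k)=m$. By Markov's inequality and \eqref{bk}, their measure is at most
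$$\frac1P\sum_k\frac P{C_1N}\int_Xb_k\le\frac14$$
for a suitable constant $C_1$. Hence pairs that are not large contribute at least $M/4$ to $\sum_k\int_Z\rho_k$.

For a large constant $C_2$, put
$$R=\lceil C_2N/M\rceil,\qquad G=\Big\lfloor\frac{\log(1/h)}{4R}\Big\rfloor .$$
Then $G\ge c(\log N)/D\ge c(\log N)^{2/3}$, so $2^G\ge C_1N/M$ for large $N$. The $R$ choices $P=2^{2Gi}$, $1\le i\le R$, all satisfy $P\le h^{-1/2}$, and their windows
$$\big(2^{-G}M/P,\ C_1N/P\big]$$
are disjoint. By \eqref{bk} and \eqref{gain}, there is a choice for which the pairs with $b_k(y)$ in the window contribute at most $CN/R\le M/8$.

Fix this $P$. The remaining pairs contribute at least $M/8$, and their gains are at most $C2^{-G}M\le2^{-G/2}M$. Lemma 3 with $H=G/2$ gives
$$D/\eta=N/M\ge c(\log N)/D^\kappa .$$
Taking $\kappa=1/\gamma-1>2$ proves (c).

\paragraph{Proof of (d).}
We use Pe{\l}czy\'nski's device of repeating a small multiple of a finite rank operator \cite{Pe}. Let $V_l$ be the tensor product de la Vall\'ee Poussin operator that fixes trigonometric polynomials of coordinate degree $2^l$ and has degree below $2^{l+1}$. Put $f_0=V_0f$ and $f_l=V_lf-V_{l-1}f$. For $\|f\|_F\le1$, Jackson's theorem gives
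$$\|f_l\|_q+\|f-V_lf\|_q\le C2^{-ls}.$$

List the cosine and sine terms of $f_l/(l+1)$ in lexicographic order, using all lexicographically nonnegative frequencies with $|\xi|_\infty<2^{l+1}$. Stage $l$ of the algorithm runs through this list $l+1$ times. Each term is a cosine node with a bias, and its weight is a fixed multiple of a Fourier coefficient of $f$.

A lexicographic initial segment of the frequency box is a disjoint union of at most $n$ sets. In each set some coordinates are fixed, one lies in an interval, and the rest are free. The Fourier projection onto such a set has norm $O(l+1)$ on polynomials of this degree, since it involves only one Dirichlet kernel.

Up to one term, a partial run through the list is a difference of two initial segment projections applied to $f_l/(l+1)$. It therefore has norm $O(2^{-ls})$. So throughout stage $l$ we have $e_k\le C2^{-ls}$, while $c2^{l}\le k\le C(l+1)2^{ln}$. This gives $k\,e_k^{n/s}\le C\log2k$ and completes the proof of Theorem 1. \hfill$\square$

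\subsubsection{Discussion of Theorem and Assumptions}

The ridge shape is essential, since wavelet expansions are incremental and have bounded $D_N$. When $n=1$ every function is a ridge function, so the assumption $n\ge2$ is also necessary.

The choice of norm matters as well. For $1<q<\infty$, the projections in the proof of (d) are uniformly bounded by the theorem of M.~Riesz. One run through each list then suffices, and there is no loss.

The condition $s<n$ is used to sum the numbers $A_k$. Periodicity is only a convenience for the lower bounds, because all their test functions are supported inside the cube.

Lemma 2 contains Olevskii's logarithmic bound for the largest of the first $N$ Lebesgue constants. For an orthonormal system with $|\phi_j|\le B$, take $K_k(x,y)=\sum_{j\le k}\phi_j(x)\phi_j(y)$, $w_k=\phi_k^2$ and $\tau=B^2$. Collecting a logarithm from many amplitude scales is in the spirit of \cite{Ol,Bo}. The new point is that rank can take the place of orthogonality.

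\subsubsection{Alternative Statement of Theorem}

Take $\gamma=1$ in cases (a) and (b), and any $0<\gamma<1/3$ in case (c). Since $D_N\to\infty$, the indices attaining the maximum in $D_N$ tend to infinity. Hence
$$\limsup_{N\to\infty}\ e_N\Big(\frac N{(\log N)^\gamma}\Big)^{s/n}>0 .$$
By the uniform boundedness principle, there is a single $f\in F$ for which $N^{s/n}\|f-S_Nf\|_q$ is unbounded.

Partial sums in a Schauder basis are within a constant factor of best approximation. So \emph{no Schauder basis of ridge functions, in $C(\Omega)$ or in $L^1(\Omega)$, approximates every $f\in F$ from its first $N$ elements with error $O(N^{-s/n})$.}

\subsection{Extension to vector valued functions}

The lower bounds hold for any number of outputs: apply the algorithm to $(f,0,\dots,0)$ and read the first output. The construction in (d) works in each coordinate with a shared hidden layer.

An output activation $\sigma\in C^1(\mathbb R)$ with $\inf|\sigma'|>0$ does not help. For the target $\sigma\circ f$, the error of $\sigma\circ S_Nf$ is pointwise at least $\inf|\sigma'|\cdot|f-S_Nf|$.

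\subsection{Incremental approximation vs.\ interpolation in one step}

Trigonometric interpolation of minimal degree has unbounded Lebesgue constants, by Faber's theorem. Mhaskar and Poggio \cite{MP} obtain zero training loss and near-best uniform error by using more nodes than samples. If the activation may be chosen, no additional node is needed on a grid.

\medskip\noindent
\textbf{Theorem 2.} \emph{Let $m\ge3$ be odd, let $p=m^n$, and let $x_1,\dots,x_p$ be the points of $m^{-1}\{0,\dots,m-1\}^n$. There are $p$ continuous ridge functions whose span contains a unique interpolant $I_pf$ of any data at these points. With $q=\infty$ and $C$ independent of $p$,}
$$\|I_pf\|_\infty\le C\max_i|f(x_i)|,\qquad\|f-I_pf\|_\infty\le Cp^{-s/n}\|f\|_F .$$
\emph{The output weights are the discrete Fourier coefficients of the data.}

\subsubsection{Proof}

Let $t_j(x)=\cos(2\pi\xi_j\cdot x+\beta_j)$, $1\le j\le p$, be the usual real basis of trigonometric polynomials of coordinate degree below $m/2$. For continuous periodic $f$, let $\sum_j\theta_jt_j$ be its trigonometric interpolant. Then $|\theta_j|\le2\|f\|_\infty$.

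Fix a smooth even $\chi$ with values in $[0,1]$, supported in $(-1/2,1/2)^n$ and equal to $1$ on $[-1/4,1/4]^n$. Put $\chi_j=\chi(\xi_j/m)$. By Poisson summation,
$$Qf(x):=\sum_j\chi_j\theta_jt_j(x)=\sum_{k\in\mathbb Z^n}f(k/m)\,\check\chi(mx-k),$$
so $\|Qf\|_\infty\le C\|f\|_\infty$. Let $E$ be the uniform distance from $f$ to the trigonometric polynomials of coordinate degree at most $m/4$. On these polynomials $Q$ is the identity and each $(1-\chi_j)\theta_j$ vanishes. Therefore
\begin{equation}\label{Q}
\|f-Qf\|_\infty\le CE,\qquad|(1-\chi_j)\theta_j|\le2E .
\end{equation}

Almost every choice of $\delta_1,\dots,\delta_p\in\mathbb R^n$ has two properties.
\begin{itemize}
\item[(i)] The number $\tau=\min_{j,\,i\ne i'}|\delta_j\cdot(x_i-x_{i'})|$ is positive.
\item[(ii)] A point other than $x_1,\dots,x_p$ lies on at most $n$ of the hyperplanes $\delta_j\cdot(x-x_i)=0$.
\end{itemize}
To check (ii), note that by (i) concurrent hyperplanes have distinct indices $j$. Fix $n+1$ pairs $(i,j)$ with distinct $j$. The solutions in the unknowns $x\notin\{x_1,\dots,x_p\}$ and these $\delta_j$ form a manifold of dimension $n+(n+1)(n-1)<n(n+1)$. Its projection to the $\delta_j$ therefore has measure zero.

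Choose such $\delta_j$ so close to $2\pi\xi_j$ that $\tilde t_j=\cos(\delta_j\cdot x+\beta_j)$ is within $2^{-p}/p$ of $t_j$ on $\Omega$. For $\varepsilon>0$ define
$$b_{ij}(x)=\Big(1-\Big|\frac{\delta_j\cdot(x-x_i)}\tau\Big|^\varepsilon\Big)_+,\qquad a_{ij}=t_j(x_i)-\chi_j\tilde t_j(x_i),$$
$$r_j=\chi_j\tilde t_j+\sum_ia_{ij}b_{ij}.$$
Each $r_j$ is a ridge function, and $r_j(x_i)=t_j(x_i)$ by (i). So the unique interpolant is
$$I_pf=\sum_j\theta_jr_j=\tilde Qf+\sum_{i,j}\theta_ja_{ij}b_{ij},\qquad\text{where }\tilde Qf=\sum_j\chi_j\theta_j\tilde t_j .$$
Put $E'=E+2^{-p}\|f\|_\infty$. Since $\sum_j\theta_ja_{ij}=f(x_i)-\tilde Qf(x_i)$, \eqref{Q} gives
\begin{equation}\label{three}
\|f-\tilde Qf\|_\infty\le CE',\qquad|\theta_ja_{ij}|\le CE',\qquad\Big|\sum_j\theta_ja_{ij}\Big|\le CE' .
\end{equation}

Let $\mathcal B$ be the set of matrices in $[0,1]^{p\times p}$ that differ in at most $n$ entries from a matrix in $[0,1]^{p\times p}$ with one constant row and all other rows zero. We claim that the distance from $(b_{ij}(x))$ to $\mathcal B$ tends to zero as $\varepsilon\to0$, uniformly in $x\in\Omega$. By compactness it suffices to check this along a subsequence of any sequence with $\varepsilon_k\to0$ and $y_k\to y$ in $\Omega$.
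\begin{itemize}
\item If $y$ is not a sample, all but at most $n$ entries tend to zero, by (ii).
\item If $y=x_i$, the other rows tend to zero, by (i). Row $i$ is constant when $y_k=x_i$. Otherwise, pass to a subsequence with $(y_k-x_i)/|y_k-x_i|\to u$ and $|y_k-x_i|^{\varepsilon_k}\to\lambda\in[0,1]$. Then $b_{ij}(y_k)\to1-\lambda$ whenever $\delta_j\cdot u\ne0$. By (ii), applied at $x_i+tu$ for small $t>0$, there are at most $n$ exceptions.
\end{itemize}
This proves the claim.

By \eqref{three}, $|\sum_{i,j}\theta_ja_{ij}B_{ij}|\le CE'$ for every $B\in\mathcal B$. Choose $\varepsilon$, independently of $f$, so that the distance in the claim is at most $2^{-p}$ in the entrywise $\ell^1$ norm. Then $\|f-I_pf\|_\infty\le CE'$.

Jackson's theorem now gives the error bound. The stability bound follows because any data have a continuous periodic extension with the same maximum modulus. \hfill$\square$

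\medskip
One continuous activation can serve for all $p$. As in \cite{MaP}, place the countably many profiles on disjoint intervals and select them with biases.

\subsection{Strengths and Weaknesses}

Theorem 1 places no restriction on the activations or on the size of the weights. Parts (a) and (c) allow any bounded linear information about $f$, which for $q=\infty$ includes point samples.

The order is sharp in cases (a) and (b), but I have not proved sharpness in case (c). For general weights in the uniform norm, the least possible $D_N$ lies between $(\log N)^{1/3-o(1)}$ and $C\log N$. The theorem does not treat $s\ge n$, nonlinear weight rules, or hidden nodes chosen after seeing $f$. The activation in Theorem 2 has very sharp cusps, so that theorem shows what is possible in principle and is not meant as a numerical method.

\section{Conclusion}

A hidden layer fixed in advance, one node per sample, closed-form weights and zero training loss can all be had together with the rate $p^{-s/n}$. Keeping earlier weights unchanged as the network grows is incompatible with that rate. In every dimension $n\ge2$ it multiplies the number of nodes by a factor of order $\log N$ in $L^1$, and by at least $(\log N)^{1/3-o(1)}$ in the uniform norm.

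\end{document}
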